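# The price of unbiased complier average treatment effect estimation in randomized experiments with non-compliance and a binary outcome

Claude

*Autonomous unpublished manuscript*

**Abstract.** In randomized experiments with non-compliance, the complier average treatment effect is usually estimated by a ratio, which is biased in finite samples. We determine how much variance must be paid to remove this bias. We consider a finite population with a binary outcome and assume the exclusion restriction, monotonicity, and a complier proportion above a constant $C_0$. For every population size, we obtain the exact minimax variance over all unbiased estimators and all designs, including adaptive ones. It has a phase transition at an explicit constant $\rho_*\approx0.1439$. If $C_0>\rho_*$, it is asymptotically equal to the minimax mean squared error of unrestricted estimators. If $C_0\le\rho_*$, it diverges, exponentially fast when $C_0<\rho_*$, and we find its exact order. Above the threshold, we construct unbiased model-assisted estimators whose actual variances match the asymptotic variances of the existing ratio estimators. We also determine exactly when complete randomization permits unbiased estimation.

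## 1. Introduction

When all units comply with their assignments, randomization alone makes the difference in means unbiased for the average treatment effect. Non-compliance changes the target. Under the assumptions of Imbens and Angrist (1994) and Angrist et al. (1996), the complier average treatment effect (CATE) is a ratio of two intention-to-treat (ITT) effects. Its sample analog, the Wald estimator, is biased and may be undefined with positive probability.

The randomization-based theory of CATE point estimation is therefore asymptotic. For a binary outcome, Ren (2021) derived the normal limits of the Wald estimator and of three model-assisted estimators, building on Li and Ding (2017), Guo and Basse (2023), and Cohen and Fogarty (2024). Kakehi (2026) improved the adjustment by predicting the transformed outcome directly, and Aronow et al. (2024) constructed confidence sets that allow weak instruments. Ren's strong instrument assumption requires the complier proportion to exceed a constant $C_0>0$, whose value plays no role in the limit theorems. We ask how large $C_0$ must be for an estimator to be both exactly unbiased and accurate.

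The closest results concern a Gaussian model for the reduced-form coefficients with known covariance. Hirano and Porter (2015) showed that no unbiased estimator exists if the first stage is unrestricted. When its sign is known, Andrews and Armstrong (2017) found the unique unbiased estimator and proved that it has infinite variance at every instrument strength. This suggests that unbiasedness always has a prohibitive cost in variance. In a finite population, we show that the answer depends on the complier proportion.

Our first contribution is a formula for the smallest worst-case variance of an unbiased estimator, when the experimenter may also choose the design. With $n$ units and at least $c$ compliers, it equals

$$
\max\Big\{4Q,\ Q+\frac{1+Q}{c}\Big\},\qquad Q=Q(n,c)=\sum_{k=1}^{n-c}\binom{n-c}{k}\binom{c+k}{k}^{-2}. \tag{1}
$$

Minimax properties of randomization have been studied under perfect compliance (Wu, 1981; Harshaw et al., 2024), where Hull (2026) optimized jointly over designs and estimators for bounded outcomes. We borrow the classical device of averaging over a symmetry of the problem. The symmetry used here exchanges never takers with always takers, and it leaves only one unbiased estimator.

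Our second contribution is the phase transition. The ratio of (1) to the minimax risk of unrestricted estimators tends to one if $C_0>\rho_*\approx0.1439$, and to infinity otherwise. Below the threshold, no blocking, rerandomization, adaptive assignment, or covariate adjustment prevents an exponentially large worst-case variance.

We also give unbiased counterparts of Ren's estimators above the threshold, and we treat complete randomization separately.

Section 2 sets up the problem. Section 3 gives the minimax unbiased estimator, and Section 4 establishes the phase transition. Section 5 incorporates covariates. Section 6 considers complete randomization and the multiplicative effect. Section 7 gives a numerical illustration, and Section 8 discusses the results. The theorems are proved in the Supplementary Material.

## 2. Framework, notation, and assumptions

There are $n$ units with fixed covariates $X_i$. If unit $i$ is assigned to arm $z\in\{0,1\}$, it receives treatment $D_i(z)\in\{0,1\}$ and has outcome $Y_i(z)\in\{0,1\}$. A population $P$ is a list of these fixed values. We observe the assignment $Z_i$, together with $D_i=D_i(Z_i)$ and $Y_i=Y_i(Z_i)$.

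A unit is a complier, a never taker, or an always taker if $(D_i(0),D_i(1))$ equals $(0,1)$, $(0,0)$, or $(1,1)$, respectively. Let $\mathcal C$ be the set of compliers, $n_c$ its size, and $\mathcal N$ its complement. The CATE and the complier proportion are

$$
\tau=\frac1{n_c}\sum_{i\in\mathcal C}\{Y_i(1)-Y_i(0)\},\qquad \tau_D=\frac{n_c}{n}.
$$

**Condition 1.** (i) If $D_i(1)=D_i(0)$, then $Y_i(1)=Y_i(0)$. (ii) $D_i(1)\ge D_i(0)$ for all $i$. (iii) $n_c\ge c$, for a given integer $1\le c\le n$.

Let $\mathcal P(n,c)$ be the set of populations satisfying Condition 1. The choice $c=\lfloor nC_0\rfloor+1$ with $C_0\in(0,1)$ gives exactly Condition 1 of Ren (2021).

A *design* assigns all units, one at a time. It may choose the next unit and its arm using the covariates, a random seed $U$, and all data observed so far. Every non-adaptive assignment distribution is a special case. We call the design with independent $\mathrm{Bernoulli}(1/2)$ assignments *coin flipping*.

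An *estimator* $T$ is a function of $U$, the covariates, and the observed data. It is unbiased on $\mathcal P(n,c)$ if $E_P(T)=\tau$ for every $P$ in that set. We compare

$$
V(n,c)=\inf_{\text{design}}\ \inf_{T\text{ unbiased}}\ \max_{P\in\mathcal P(n,c)}\operatorname{var}_P(T),
\qquad
R(n,c)=\inf_{\text{design}}\ \inf_{T}\ \max_{P\in\mathcal P(n,c)}E_P(T-\tau)^2 .
$$

We write $a_n\asymp b_n$ if $a_n/b_n$ is bounded away from zero and infinity. We use $(x)_k=x(x-1)\cdots(x-k+1)$ for a falling factorial and $S^2$ for a finite-population variance.

## 3. Minimax unbiased estimator

For each unit, record whether the treatment received and the outcome agree with the assignment:

$$
d_i=(2Z_i-1)(2D_i-1),\qquad y_i=(2Z_i-1)(2Y_i-1).
$$

Under coin flipping, $E(d_i)=D_i(1)-D_i(0)$ and $E(y_i)=Y_i(1)-Y_i(0)$. The identity $1/n_c=\int_0^1(1-t)^{n_c-1}dt$ then suggests

$$
\hat\tau_*=\sum_{i=1}^n y_i\int_0^1\prod_{j\ne i}(1-td_j)\,dt. \tag{2}
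$$

The integral plays the role of the Mills ratio in Andrews and Armstrong (2017).

To describe the variance, let $\theta$ be the proportion of compliers with $Y_i(1)=Y_i(0)$. For $j\in\mathcal N$, the sign $\omega_j=(2D_j-1)(2Y_j-1)$ does not depend on the assignment. Let $\bar\omega_J$ be its average over a nonempty set $J\subseteq\mathcal N$.

To compare designs, define the *mirror image* of a unit by

$$
D_i'(z)=1-D_i(1-z),\qquad Y_i'(z)=1-Y_i(1-z).
$$

For $\xi\in\{0,1\}^n$, let $P^\xi$ be obtained from $P$ by mirroring the units with $\xi_i=1$. Mirroring preserves both unit-level ITT effects, so it preserves Condition 1, $n_c$, and $\tau$.

**Theorem 1.** *Let $1\le c\le n$.*

*(i) Under coin flipping, $\hat\tau_*$ is unbiased on $\mathcal P(n,1)$, and*

$$
\operatorname{var}_P(\hat\tau_*)=\frac{\theta\{1+Q(n,n_c)\}}{n_c}+\sum_{\emptyset\ne J\subseteq\mathcal N}\binom{n_c+|J|}{|J|}^{-2}(\tau-\bar\omega_J)^2. \tag{3}
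$$

*(ii) Let $T$ be unbiased on $\mathcal P(n,c)$ under an arbitrary design. For every $P\in\mathcal P(n,c)$ and every convex loss $\ell\ge0$,*

$$
2^{-n}\sum_{\xi}E_{P^\xi}\,\ell(T-\tau)\ \ge\ E_P\,\ell(\hat\tau_*-\tau),
$$

*where the right-hand side is evaluated under coin flipping.*

*(iii) $V(n,c)$ equals (1), and it is attained by coin flipping with $\hat\tau_*$.*

Theorem 1 shows that one design and one estimator are optimal for all $c$ simultaneously. When $c=n$, formula (1) reduces to the familiar value $1/n$.

The lower bound applies to more than a few extreme populations. Suppose that at least one complier in $P$ is unaffected by treatment. By (ii) and (3), every unbiased estimator has variance at least $Q(n,n_c)/n_c^2$ on average over the mirror images of $P$.

**Remark 1.** The value of $V(n,c)$ is unchanged if outcomes may take any value in $[0,1]$. For fixed compliance types, the admissible outcome lists form a cube with binary vertices, and $\hat\tau_*-\tau$ is affine on that cube. Its mean is therefore zero throughout, and its second moment is largest at a vertex.

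## 4. Critical complier proportion

### 4.1 Phase transition

The terms of $Q(n,c)$ initially decrease rapidly. When compliers are scarce, they rise again to a second peak at an index proportional to $n$. For $0<\rho<3-2\sqrt2$, define

$$
\Delta_\rho=(1-6\rho+\rho^2)^{1/2},\qquad x_\rho=\frac{1-3\rho+\Delta_\rho}{4},
$$

$$
\Lambda(\rho)=(1-\rho)\log\frac{1-\rho}{1-\rho-x_\rho}-2\rho\log\frac{\rho+x_\rho}{\rho},
\qquad
\kappa(\rho)=\frac{2\pi\rho x_\rho}{\rho+x_\rho}\Big(\frac{1-\rho}{\Delta_\rho}\Big)^{1/2}.
$$

For $0<\rho<1$, let $v(\rho)=\max\{4(1-\rho),1\}/\rho^2$.

**Theorem 2.** *The function $\Lambda$ is strictly decreasing and has a unique zero $\rho_*$. Suppose that $c/n\to\rho\in(0,1)$. Then*

$$
Q(n,c)=\frac{n-c}{(c+1)^2}+O(n^{-2})+\{\kappa(\rho)+o(1)\}\,n\,e^{n\Lambda(c/n)}, \tag{4}
$$

*where the last term is omitted if $\rho\ge3-2\sqrt2$. Consequently, for $c=\lfloor nC_0\rfloor+1$,*

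$$
nV(n,c)\to v(C_0)\quad\text{if }C_0>\rho_*,
\qquad
V(n,c)\asymp n\,e^{n\Lambda(C_0)}\quad\text{if }C_0\le\rho_* .
$$

Numerically, $\rho_*\approx0.1439$ and $\Lambda'(\rho_*)\approx-2.30$. Near the threshold, each additional complier divides the last term of (4) by about ten. Adding $2\log n/|\Lambda'(\rho_*)|\approx0.87\log n$ compliers to $\rho_*n$ takes the minimax variance from order $n$ to order $1/n$.

### 4.2 Comparison with unrestricted estimators

To isolate the cost of unbiasedness, we need the minimax risk when bias is allowed. This risk has no transition.

**Theorem 3.** *If $c/n\to\rho\in(0,1)$, then $nR(n,c)\to v(\rho)$. Hence, for $c=\lfloor nC_0\rfloor+1$,*

$$
\frac{V(n,c)}{R(n,c)}\to1\quad\text{if }C_0>\rho_*,
\qquad
\frac{V(n,c)}{R(n,c)}\asymp n^2e^{n\Lambda(C_0)}\quad\text{if }C_0\le\rho_* .
$$

Thus, exact unbiasedness has no first-order minimax cost if and only if $C_0>\rho_*$. Otherwise, the worst-case variance of every unbiased estimator tends to infinity, although the estimand lies in $[-1,1]$.

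**Remark 2.** A limit in distribution cannot detect the transition. Let $a=\sum_{j\ne i}d_j$ and $b=\#\{j\ne i:d_j=-1\}$. If $a>0$, the integrand in (2) is $(1-t)^a(1-t^2)^b$. Since $1-bt^2\le(1-t^2)^b\le1$, the integral is within $2b/(a+1)^3$ of $1/(a+1)$. Therefore,

$$
\hat\tau_*=\frac{\sum_iy_i}{\sum_id_i}+O(n^{-1})\quad\text{when }\sum_id_i\ge n_c/2 .
$$

For every $C_0>0$, this event fails with exponentially small probability. The large variance comes from rare assignments that reverse the sign of the estimated first stage.

## 5. Model-assisted unbiased estimators

We now use covariates to improve $\hat\tau_*$ at a given population. Let $A_i(z)=Y_i(z)-\tau D_i(z)$. Let $m_i(z)$ be fixed predictions with the same population mean as $A_i(z)$, and put $e_i(z)=A_i(z)-m_i(z)$. Define

$$
\sigma_m^2=\tau_D^{-2}\big\{2S^2_{e(1)}+2S^2_{e(0)}-S^2_{e(1)-e(0)}\big\}=\tau_D^{-2}S^2_{e(1)+e(0)} .
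$$

With equal arm sizes, the four asymptotic variances in Ren (2021) have this form, with the following predictions:

- For the Wald estimator, $m_i(z)$ is the population mean of $A(z)$.
- For indirect least squares, it is the linear projection of $A(z)$ on an intercept and the covariates.
- For the logistic Oaxaca–Blinder estimator, it is $\mu_{Y,i}(z)-\tau\mu_{D,i}(z)$, where $\mu$ denotes a population logistic fit.
- For the calibrated estimator, it is the linear projection of $A(z)$ on an intercept and the four logistic fits.

We preserve unbiasedness by sample splitting, following Aronow and Middleton (2013) and Wager et al. (2016). Split the units at random into two halves, independently of the assignments. For a unit $i$ in either half, use the covariates and the data of the other half to form an estimate $\hat f_i$ of

$$
f_i=\{m_i(1)+m_i(0)-1+\tau\}/\tau_D .
$$

The model-assisted estimator is

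$$
\hat\tau_m=\hat\tau_*-\frac1n\sum_{i=1}^n(2Z_i-1)\hat f_i .
$$

**Condition 2.** The averages $n^{-1}\sum_i m_i(z)^2$ and $n^{-1}\sum_i\hat f_i^2$ are bounded by a constant, and $n^{-1}\sum_i(\hat f_i-f_i)^2\to0$ in probability.

The convergence requirement is the stability property of Guo and Basse (2023). It involves no rate and no correct model. The bound on $\hat f$ can be enforced. For the four predictions above, $n^{-1}\sum_if_i^2\le36/C_0^2$, so projecting each half's estimates onto the corresponding ball does not increase their error.

**Theorem 4.** *Under coin flipping, $\hat\tau_m$ is unbiased on $\mathcal P(n,1)$. If Conditions 1 and 2 hold with $c=\lfloor nC_0\rfloor+1$ and $C_0>\rho_*$, then*

$$
n\operatorname{var}(\hat\tau_m)-\sigma_m^2\to0 .
$$

Theorem 4 concerns the actual variance, including the contribution of the rare assignments in Remark 2. The constant $\rho_*$ cannot be lowered, because $\sigma_m^2$ is bounded while $V(n,c)$ diverges for $C_0\le\rho_*$.

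## 6. Extensions

### 6.1 Completely randomized experiments

Suppose that $n_1\ge1$ randomly chosen units are treated and the other $n_0\ge1$ are controls. Delete unit $i$, and let $r_1$ and $r_0$ be the remaining arm sizes. Among the remaining units, let $u_1$ count the treated units with $D=0$, and let $u_0$ count the controls with $D=1$. Define

$$
K_i=\sum_{a=0}^{u_1}\sum_{b=0}^{u_0}\binom{a+b}{a}\frac{(u_1)_a(u_0)_b}{(r_1)_a(r_0)_b},
\qquad
\hat\tau_{\rm cr}=\frac1{n_1}\sum_{i:Z_i=1}Y_iK_i-\frac1{n_0}\sum_{i:Z_i=0}Y_iK_i .
$$

Let $\hat\tau_D$ and $\hat\tau_A$ be the differences in means for $D$ and $A$. The asymptotic variance of the Wald estimator $\hat\tau_{\rm wald}$ in Ren (2021) is $\sigma^2_{\rm wald}=n\operatorname{var}(\hat\tau_A)/\tau_D^2$.

**Theorem 5.** *Under complete randomization:*

*(i) An estimator unbiased on $\mathcal P(n,c)$ exists if and only if $c>\max(n_1,n_0)$.*

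*(ii) An estimator unbiased on the populations in $\mathcal P(n,c)$ without always takers exists if and only if $c>n_0$.*

*Whenever the stated inequality holds, $\hat\tau_{\rm cr}$ is unbiased on the corresponding class. If also $n_1/n\to p_1\in(0,1)$ and $\liminf c/n>0$, then $n\operatorname{var}(\hat\tau_{\rm cr})-\sigma^2_{\rm wald}\to0$ on that class.*

By (i), complete randomization requires a majority of compliers under Condition 1 alone. Part (ii) shows that the threshold $\rho_*$ is caused by two-sided non-compliance. If always takers are ruled out, every $C_0>0$ permits an unbiased estimator with variance $O(1/n)$: it suffices to take $n_0/n$ near $C_0/2$.

In the one-sided case, the estimator simplifies to

$$
\hat\tau_{\rm cr}=\frac{n_{11}\hat\tau_{\rm wald}+(\bar Y_{11}-\bar Y_0)}{n_{11}+1}.
$$

Here $n_{11}$ and $\bar Y_{11}$ are the number and mean outcome of units with $Z=D=1$, and $\bar Y_0$ is the control mean. The correction resembles Chapman's (1951) capture–recapture estimator, which is also unbiased under an inequality on the sample sizes.

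### 6.2 Multiplicative complier average treatment effect

The multiplicative effect is $\tau_M=\sum_{\mathcal C}Y_i(1)/\sum_{\mathcal C}Y_i(0)$. An elementary additivity argument shows that it has no unbiased estimator under any design when $n\ge2$.

Let all units comply, let units $2,\dots,n$ have both outcomes equal to one, and let $(Y_1(1),Y_1(0))=(a,b)$. Unit 1 is assigned before its response is seen, and only one of $a,b$ is revealed. Hence the mean of any estimator has the form $g_1(a)+g_0(b)$. However, $\tau_M=(n-1+a)/(n-1+b)$ does not have this form on $\{0,1\}^2$.

## 7. Numerical illustration

Table 1 compares $V(n,c)$ with the first-order unrestricted risk $v(c/n)/n$. The values of $V$ are approximations, obtained by summing the initial terms of $Q(n,c)$ and using the last term of (4) for the second peak.

**Table 1.** Minimax variance of unbiased estimators for $n=1000$.

| $c$ | 200 | 160 | 150 | 145 | 140 | 100 |
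|---|---|---|---|---|---|---|
| $v(c/n)/n$ | 0.080 | 0.13 | 0.15 | 0.16 | 0.18 | 0.36 |
| $V(n,c)$ | 0.083 | 0.14 | 0.17 | $3\times10^{2}$ | $3\times10^{7}$ | $5\times10^{57}$ |

The two rows differ by about ten percent with 150 compliers, and by eight orders of magnitude with 140.

## 8. Discussion

We have found the exact minimax variance of unbiased CATE estimators over all designs. It gives the constant in the strong instrument assumption a critical value, $\rho_*\approx0.1439$. Above this value, unbiasedness has no first-order minimax cost and is compatible with model assistance. At or below it, no design gives an unbiased estimator with bounded worst-case variance.

The lower bounds require exact unbiasedness, so they do not count against ratio estimators when compliance is low. We have not determined the best trade-off between a small positive bias and variance in that range. The exact minimax variance under one-sided non-compliance also remains open, because mirroring does not preserve that class.

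---

# Supplementary Material

## A. Proof of main results

### A.1 Proof of Theorem 1

We use two lemmas. Write $w=((d_i,y_i))_{i=1}^n$ for the observed signs. The first lemma reduces every design to coin flipping.

**Lemma 1.** *Fix a design and an estimator $T$ that is integrable under every population in $\mathcal P(n,c)$. There is a function $h(w)$ such that, for all $P\in\mathcal P(n,c)$ and convex $\ell\ge0$,*

$$
2^{-n}\sum_\xi E_{P^\xi}(T)=E_P\,h(w),\qquad
2^{-n}\sum_\xi E_{P^\xi}\,\ell(T-\tau)\ge E_P\,\ell\{h(w)-\tau\},
$$

*where the right-hand sides are evaluated under coin flipping.*

*Proof.* The pair $(D_i,Y_i)$ is determined by $Z_i$ and $(d_i,y_i)$. Given $U$ and $w$, we can therefore run the design step by step and recover all assignments and responses. Thus $Z$ is a function of $(U,w)$, and $T=g(U,w)$ for a function $g$ that does not depend on the population.

Fix $P$, and let $w_i(z)$ be the pair of signs that unit $i$ produces in arm $z$. Its mirror image produces $w_i(1-z)$. In $P^\xi$, the observed signs are therefore $w_i(B_i)$, where $B_i=Z_i+\xi_i$ modulo 2.

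For fixed $U$, the vector $B$ determines the observed signs, hence $Z$, and hence $\xi$. The map $\xi\mapsto B$ is thus a bijection of $\{0,1\}^n$. If $\xi$ is uniform and independent of $U$, then so is $B$. It follows that $w$ is independent of $U$ and has its coin-flipping distribution under $P$.

Set $h(w)=E_U\,g(U,w)$ where this expectation exists, and $h(w)=0$ elsewhere. The expectation exists at every $w$ that can arise in $\mathcal P(n,c)$. The equality follows by averaging, and the inequality follows from Jensen's inequality. ∎

**Lemma 2.** *Suppose that $E_P\,h(w)=0$ under coin flipping for all $P\in\mathcal P(n,c)$. Then $h(w)=0$ whenever at most $n-c$ of the $d_i$ equal $-1$.*

*Proof.* We use induction on the number $k$ of negative $d_i$. Given $w$ with $k\le n-c$, construct a population as follows.

- If $d_i=1$, let unit $i$ be a complier with treatment effect $y_i\in\{-1,1\}$. It produces $(1,y_i)$ in both arms.
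- If $d_i=-1$, let unit $i$ be a never taker with outcome $(1+y_i)/2$. It produces $(-1,y_i)$ in arm 1 and $(1,-y_i)$ in arm 0.

This population belongs to $\mathcal P(n,c)$. It produces $w$ with probability $2^{-k}$, and every other realization has fewer than $k$ negative $d_i$. By the induction hypothesis, which is vacuous for $k=0$, we have $0=E_P(h)=2^{-k}h(w)$. ∎

*Proof of (i).* Under coin flipping, every complier has $d_i=1$. Its $y_i$ equals its treatment effect if that effect is nonzero, and is a uniform random sign otherwise. Hence $\bar y=n_c^{-1}\sum_{i\in\mathcal C}y_i$ has mean $\tau$ and variance $\theta/n_c$.

For $j\in\mathcal N$, the $d_j$ are independent uniform signs, independent of $\bar y$, and $y_j=\omega_jd_j$. Write $d_J=\prod_{j\in J}d_j$ and expand (2) in these products. The coefficient of $d_\emptyset$ is $\bar y$. For $|J|=k\ge1$, the coefficient of $d_J$ is

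$$
(-1)^k\Big\{n_c\bar y\int_0^1t^k(1-t)^{n_c-1}dt-k\bar\omega_J\int_0^1t^{k-1}(1-t)^{n_c}dt\Big\}.
$$

Evaluating the beta integrals gives

$$
\hat\tau_*=\bar y+\sum_{\emptyset\ne J\subseteq\mathcal N}(-1)^{|J|}\binom{n_c+|J|}{|J|}^{-1}(\bar y-\bar\omega_J)\,d_J . \tag{S.1}
$$

Given $\bar y$, the nonempty products $d_J$ have mean zero and are orthonormal. Thus $E(\hat\tau_*)=\tau$. Formula (3) follows from $E(\bar y-\bar\omega_J)^2=\theta/n_c+(\tau-\bar\omega_J)^2$.

*Proof of (ii).* The function $h$ in Lemma 1 is unbiased on $\mathcal P(n,c)$ under coin flipping. Only non-compliers can have $d_i=-1$. Lemma 2, applied to $h-\hat\tau_*$, therefore shows that $h=\hat\tau_*$ at every $w$ that can arise. The claim follows from the inequality in Lemma 1.

*Proof of (iii).* By (i) and (ii), $V(n,c)$ is the maximum of (3) over $\mathcal P(n,c)$. Fix $n_c$ and write $Q=Q(n,n_c)$. Since $|\tau|\le1-\theta$, the variance is at most

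$$
\theta(1+Q)/n_c+(2-\theta)^2Q .
$$

This expression is convex in $\theta\in[0,1]$, with endpoint values $4Q$ and $Q+(1+Q)/n_c$. Both are attained. Take all non-compliers to be never takers with outcome one, and take the complier effects to be all one or all zero, respectively. Finally, $Q(n,n_c)$ is non-increasing in $n_c$ term by term, so the maximum occurs at $n_c=c$. ∎

### A.2 Proof of Theorem 2

Let $H(x)=-x\log x-(1-x)\log(1-x)$. For $0\le x\le1-\rho$, define

$$
\phi_\rho(x)=(1-\rho)H\Big(\frac{x}{1-\rho}\Big)-2(\rho+x)H\Big(\frac{x}{\rho+x}\Big).
$$

Then $\phi_\rho(0)=0$ and, in the interior,

$$
\phi_\rho'(x)=\log\frac{x(1-\rho-x)}{(\rho+x)^2},
$$

$$
\phi_\rho(x)=(1-\rho)\log\frac{1-\rho}{1-\rho-x}-2\rho\log\frac{\rho+x}{\rho}+x\phi_\rho'(x).
$$

The derivative has the sign of $-2x^2+(1-3\rho)x-\rho^2$.

If $\rho\ge3-2\sqrt2$, then $\phi_\rho$ is strictly decreasing. Otherwise the quadratic has two roots $0<x_\rho^-<x_\rho<1-\rho$. The function $\phi_\rho$ decreases up to $x_\rho^-$, increases up to $x_\rho$, and then decreases. Moreover,

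$$
\phi_\rho(x_\rho)=\Lambda(\rho),\qquad \phi_\rho''(x_\rho)=-\frac{\Delta_\rho}{(\rho+x_\rho)^2}<0 .
$$

Since $\phi_\rho'(x_\rho)=0$, differentiating in $\rho$ gives

$$
\Lambda'(\rho)=-\log\frac{1-\rho}{1-\rho-x_\rho}-2\log\frac{\rho+x_\rho}{\rho}<0 .
$$

As $\rho\downarrow0$, we have $\Lambda(\rho)\to\log2$. As $\rho\uparrow3-2\sqrt2$, the limit is negative, because the limiting function $\phi_\rho$ decreases strictly from zero. Hence $\Lambda$ has exactly one zero.

Next, let $a_k=\binom{n-c}{k}\binom{c+k}{k}^{-2}$ and $\eta=\rho^2/4$. We divide the sum $Q(n,c)=\sum_ka_k$ into three ranges.

*Initial terms.* For $2\le k\le\min(\eta n,n-c)$ and large $n$,

$$
\frac{a_k}{a_{k-1}}=\frac{k(n-c-k+1)}{(c+k)^2}\le\frac{kn}{c^2}\le\frac12 .
$$

Since $a_1=(n-c)/(c+1)^2$ and $a_2=O(n^{-2})$, the terms with $k\le\eta n$ sum to $a_1+O(n^{-2})$.

*Terms away from the second peak.* The bounds $e^{rH(k/r)}/(r+1)\le\binom rk\le e^{rH(k/r)}$ imply

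$$
a_k\le(n+1)^2\exp\{n\phi_{c/n}(k/n)\}. \tag{S.2}
$$

The function $\phi_\rho(x)$ is jointly continuous. If $\rho\ge3-2\sqrt2$, the terms with $k>\eta n$ therefore have an exponentially small sum, and (4) follows.

Suppose that $\rho<3-2\sqrt2$. Since $x_\rho^-x_\rho=\rho^2/2$ and $x_\rho<1/2$, we have $\eta<x_\rho^-$ and $\phi_\rho(\eta)<0$. Choose a small closed interval $I\subset(x_\rho^-,1-\rho)$, with $x_\rho$ in its interior, on which $\phi_\rho''<0$. There is a $\gamma>0$ such that

$$
\phi_\rho(x)\le\max\{\phi_\rho(\eta),\ \Lambda(\rho)-\gamma\}\qquad\text{for }x\ge\eta,\ x\notin I .
$$

By (S.2), the corresponding terms sum to $O(n^{-2})+o(ne^{n\Lambda(c/n)})$.

*Terms near the second peak.* Uniformly for $x=k/n\in I$, Stirling's formula gives

$$
a_k=\{1+o(1)\}(2\pi n)^{1/2}\,\frac{\rho x}{\rho+x}\Big\{\frac{1-\rho}{x(1-\rho-x)}\Big\}^{1/2}e^{n\phi_{c/n}(x)} .
$$

Expand $\phi_{c/n}$ to second order around $x_{c/n}$. Its second derivative is negative and bounded away from zero on $I$ for large $n$, which gives a Gaussian dominating function. Convergence of Riemann sums then shows that

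$$
\sum_{k/n\in I}e^{n\phi_{c/n}(k/n)}=\{1+o(1)\}\Big\{\frac{2\pi n}{|\phi_\rho''(x_\rho)|}\Big\}^{1/2}e^{n\Lambda(c/n)},
$$

with the mass concentrating at $x_\rho$. Using $x_\rho(1-\rho-x_\rho)=(\rho+x_\rho)^2$, we obtain the last term of (4).

Finally, let $c=\lfloor nC_0\rfloor+1$. If $C_0>\rho_*$, then (4) gives $nQ\to(1-C_0)/C_0^2$, and (1) gives $nV\to v(C_0)$. If $C_0\le\rho_*$, then $n\Lambda(c/n)=n\Lambda(C_0)+O(1)$ with $\Lambda(C_0)\ge0$. Hence $V\asymp Q\asymp ne^{n\Lambda(C_0)}$. ∎

### A.3 Proof of Theorem 3

*Upper bound.* Use coin flipping. Let $\tilde\tau$ be $\sum_iy_i/\sum_id_i$ truncated to $[-1,1]$, with $\tilde\tau=0$ if $\sum_id_i\le0$. Define

$$
L=\frac1{n_c}\sum_{i=1}^n(y_i-\tau d_i)=\bar y-\tau+\frac1{n_c}\sum_{j\in\mathcal N}(\omega_j-\tau)d_j . \tag{S.3}
$$

By $|\tau|\le1-\theta$ and convexity in $\theta$,

$$
E(L^2)\le\frac{\theta n_c+(2-\theta)^2(n-n_c)}{n_c^2}\le\frac{\max\{4(n-c),n\}}{c^2}.
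$$

Fix $\gamma\in(0,1)$. If $\sum_id_i\ge(1-\gamma)n_c$, then $|\tilde\tau-\tau|\le|L|/(1-\gamma)$. By Hoeffding's inequality, this event fails with probability at most $\exp\{-\gamma^2c^2/(2n)\}$. Thus $\limsup nR\le v(\rho)/(1-\gamma)^2$, and we let $\gamma\downarrow0$.

*Lower bound.* By Lemma 1 and truncation, it suffices to consider coin flipping and estimators $h_n(w)\in[-1,1]$. Let $R_n$ be the maximum risk of $h_n$ on $\mathcal P(n,c)$.

For $(q,t,b)\in(\rho,1)\times(0,1)\times(-1,1)$, draw the units independently as follows. With probability $q$, a unit is a complier with $Y(0)=0$ and $Y(1)\sim\mathrm{Bernoulli}(t)$. Otherwise it is a never taker whose sign $\omega$ has mean $b$. The pairs $(d_i,y_i)$ are then independent and identically distributed, with

$$
E(d_i)=q,\qquad E(y_i)=qt,\qquad E(d_iy_i)=qt+(1-q)b .
$$

All four cell probabilities are positive, and the map from $(q,t,b)$ to these moments is a diffeomorphism onto an open set. The model is therefore an open part of the four-cell multinomial model. The information bound for $t=E(y_i)/E(d_i)$ is the delta-method variance

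$$
\Gamma(q,t,b)=\frac{E(y_i-td_i)^2}{q^2}=\frac{1+t^2-2t\{qt+(1-q)b\}}{q^2}.
$$

We apply the local asymptotic minimax theorem (van der Vaart, 1998, Theorem 8.11). For any estimators $h_n$ and any neighborhood $\mathcal O$ of a parameter $(q_0,t_0,b_0)$, it gives

$$
\liminf_{n\to\infty}\ \sup_{\mathcal O}\ nE(h_n-t)^2\ge\Gamma(q_0,t_0,b_0).
$$

For small $\mathcal O$, the event $n_c<c$ has exponentially small probability, uniformly on $\mathcal O$. Given $n_c\ge c$, the realized CATE has mean $t$ and variance at most $t(1-t)/c$. The triangle inequality therefore yields, uniformly on $\mathcal O$,

$$
\{E(h_n-t)^2\}^{1/2}\le R_n^{1/2}+\{t(1-t)/c\}^{1/2}+o(n^{-1/2}).
$$

Shrinking $\mathcal O$, we obtain

$$
\liminf_{n\to\infty}(nR_n)^{1/2}\ge\Gamma(q_0,t_0,b_0)^{1/2}-\{t_0(1-t_0)/\rho\}^{1/2}.
$$

Let $q_0\downarrow\rho$ and $b_0\downarrow-1$. Taking $t_0\downarrow0$ gives $\liminf nR_n\ge1/\rho^2$, and taking $t_0\uparrow1$ gives $\liminf nR_n\ge4(1-\rho)/\rho^2$. Hence $nR(n,c)\to v(\rho)$. The statements about $V/R$ follow from Theorem 2. ∎

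### A.4 Proof of Theorem 4

Condition on the split and on the assignments in one half. In the other half, the $\hat f_i$ are then fixed and the $2Z_i-1$ are independent uniform signs. The correction term thus has mean zero, which proves unbiasedness.

The same conditioning, applied to each half, gives

$$
nE\Big\{\frac1n\sum_i(2Z_i-1)(\hat f_i-f_i)\Big\}^2\le\frac2n\sum_iE(\hat f_i-f_i)^2\to0, \tag{S.4}
$$

by Condition 2 and bounded convergence.

Next, subtract (S.3) from (S.1). In $\hat\tau_*-\tau-L$, the constant term vanishes and the coefficient of $d_j$ is

$$
\frac{\tau-\bar y}{n_c+1}-\frac{\omega_j-\tau}{n_c(n_c+1)} .
$$

By orthogonality and $n_c\ge c$,

$$
E(\hat\tau_*-\tau-L)^2\le n\Big(\frac1{c^3}+\frac4{c^4}\Big)+4\sum_{k\ge2}a_k=O(n^{-2}). \tag{S.5}
$$

The last step uses (4) and $C_0>\rho_*$.

Finally, checking the two values of $Z_i$ shows that

$$
y_i-\tau d_i=A_i(1)-A_i(0)+(2Z_i-1)\{A_i(1)+A_i(0)-1+\tau\}.
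$$

Since $\sum_i\{A_i(1)-A_i(0)\}=0$,

$$
L-\frac1n\sum_i(2Z_i-1)f_i=\frac1{n\tau_D}\sum_i(2Z_i-1)\{e_i(1)+e_i(0)\}.
$$

The residuals have mean zero, so the right-hand side has variance $(n-1)\sigma_m^2/n^2$, where $\sigma_m^2=O(1)$. Combining this with (S.4) and (S.5) proves the result. ∎

### A.5 Proof of Theorem 5

*Necessity.* Suppose that $c\le n_0$. Fix a set $J$ of $n_1$ units and a unit $i\notin J$. Start from the population in which all units comply and all outcomes are zero. Consider $n_1+1$ binary switches: each unit in $J$ may become a never taker with outcome zero, and $Y_i(1)$ may become one. Every resulting population belongs to $\mathcal P(n,c)$ and has no always takers.

A switch changes the data only if its unit is treated. Under every assignment, at least one of these $n_1+1$ units is a control. Hence the alternating sum of $E(T)$ over all switch settings is zero for every estimator $T$. Up to sign, the alternating sum of $\tau$ is

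$$
\sum_{k=0}^{n_1}(-1)^k\binom{n_1}{k}\frac1{n_0+k}=\int_0^1t^{n_0-1}(1-t)^{n_1}dt>0 .
$$

No estimator is therefore unbiased. For (i), mirroring all units and exchanging the arms gives the same conclusion when $c\le n_1$.

*Unbiasedness.* Let $M_1$, $M_0$, and $c_i$ be the numbers of never takers, always takers, and compliers other than unit $i$. Given $Z_i$, the remaining units are completely randomized, and in both cases of the theorem $M_z\le n_z-1\le r_z$. Counting ordered tuples gives, for $a\le M_1$ and $b\le M_0$,

$$
E\{(u_1)_a(u_0)_b\mid Z_i\}=\frac{(M_1)_a(M_0)_b(r_1)_a(r_0)_b}{(n-1)_{a+b}} .
$$

By Vandermonde's identity,

$$
E(K_i\mid Z_i)=\sum_{k=0}^{n-1-c_i}\frac{(n-1-c_i)_k}{(n-1)_k}
=\binom{n-1}{c_i}^{-1}\sum_{k=0}^{n-1-c_i}\binom{n-1-k}{c_i}
=\frac{n}{c_i+1}.
$$

Thus $E(\hat\tau_{\rm cr})=\sum_i\{Y_i(1)-Y_i(0)\}/(c_i+1)$. Non-compliers contribute zero, and $c_i+1=n_c$ for compliers, so this sum equals $\tau$.

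*Variance.* Put $x_z=u_z/r_z$ and $\delta=1-x_1-x_0$. In case (i), $u_1+u_0\le n-c\le\min(r_1,r_0)$. In case (ii), $u_0=0$. Hence $\delta\ge0$ in both cases.

For $a\ge1$,

$$
0\le x_z^a-\frac{(u_z)_a}{(r_z)_a}\le\binom a2\frac{x_z^{a-1}}{r_z}, \tag{S.6}
$$

where the ratio is read as zero if $a>u_z$. The first inequality holds factor by factor. For the second, draw $a$ times with replacement from $r_z$ objects, of which $u_z$ are marked. The probability that all draws are marked and distinct is at most $(u_z)_a/(r_z)_a$. The probability that all are marked and some pair coincides is at most the right-hand side of (S.6).

It follows that $0\le K_i\le\sum_{k<n}(x_1+x_0)^k\le n$. If $\delta>0$, then $\sum_{a,b}\binom{a+b}ax_1^ax_0^b=\delta^{-1}$. Differentiating this series twice and using (S.6), we obtain

$$
0\le\delta^{-1}-K_i\le\delta^{-3}\Big(\frac{x_1}{r_1}+\frac{x_0}{r_0}\Big).
$$

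Moreover, $\delta=\hat\tau_D+O(n^{-1})$ uniformly in $i$. On the event $\hat\tau_D\ge\tau_D/2$, we therefore have $\hat\tau_{\rm cr}=\hat\tau_{\rm wald}+O(n^{-1})$, and so

$$
\hat\tau_{\rm cr}-\tau-\frac{\hat\tau_A}{\tau_D}=\frac{\hat\tau_A(\tau_D-\hat\tau_D)}{\tau_D\hat\tau_D}+O(n^{-1}).
$$

Hoeffding's (1963) inequality for sampling without replacement shows that $\hat\tau_A$ and $\hat\tau_D-\tau_D$ have fourth moments of order $O(n^{-2})$. It also shows that the complementary event has exponentially small probability, and there $|\hat\tau_{\rm cr}|\le n$. Consequently,

$$
E(\hat\tau_{\rm cr}-\tau-\hat\tau_A/\tau_D)^2=O(n^{-2}).
$$

Since $nE(\hat\tau_A/\tau_D)^2=\sigma^2_{\rm wald}=O(1)$, we conclude that $n\operatorname{var}(\hat\tau_{\rm cr})-\sigma^2_{\rm wald}\to0$. ∎
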